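\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Which Polytopes Are Service Rate Regions?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which polytopes can be the service rate region of a linearly coded storage system. The region of a system with $k$ data objects is a rational $k$-dimensional polytope with a simple vertex. We prove that for $k\ge4$ every such polytope is projectively equivalent to the region of a system with exactly $k$ objects. In particular, every simple polytope of dimension at least~4 has the combinatorial type of a service rate region. The characterization fails for $k=2$ and for $k=3$. We also determine, over each finite field and without any equivalence or rescaling, the polytopes that arise when only some of the stored objects are requested.
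\end{abstract}

\section*{Introduction}

A coded storage system keeps linear combinations of $k$ data objects on $n$ servers of limited capacity. A request for an object can be sent to any set of servers from which that object can be computed. The vectors of request rates that can be handled in this way form the \emph{service rate region} of the system; see~\cite{allerton,aspect}. Alfarano, K\i l\i\c{c}, Ravagnani, and Soljanin~\cite{polytope} proposed to study this region as a geometric object. They showed that it is a down-monotone polytope with rational vertices, and they bounded several parameters describing its shape.

Most of the literature starts from a code and computes or bounds its region. This has been done for simplex codes~\cite{aspect}, for various generator matrices of MDS codes~\cite{allerton,mds,oval}, and for Reed-Muller codes~\cite{rm,rm2}, often through the link with fractional matchings established in~\cite{matching}. The largest rates at which one or a few objects can be served are studied in~\cite{designs,designs2}. In the opposite direction, \cite{efficient,parameters} look for short codes whose region \emph{contains} a prescribed set. To our knowledge, it has not been asked which polytopes are \emph{equal} to a service rate region, or which combinatorial types these regions have.

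Questions of this kind have been answered for other families. De Loera and Onn~\cite{slim} represent every rational polytope as a three-way transportation polytope, and Cannons, Dougherty, Freiling, and Zeger~\cite{routing} show that every rational number in $(0,1]$ is the routing capacity of a solvable network. In those settings one is free to design the underlying table or network. The recovery sets of a code cannot be chosen freely: for instance, any $k$ independent servers recover every object. We will see that this creates real obstructions in low dimension.

\bigskip

\noindent\textbf{Contributions.} \,
Our main result, Theorem~\ref{thm:main}, classifies the service rate regions of systems with $k\ge4$ objects up to projective and up to combinatorial equivalence. They are the rational $k$-dimensional polytopes that have a simple vertex. Theorem~\ref{thm:low} shows that the bound $k\ge4$ is best possible.

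We then consider the region of $m$ objects stored together with others that are not requested. Theorem~\ref{thm:section} says that a full-dimensional, rational, down-monotone polytope arises in this way over $\F_q$, with servers of capacity 1, if and only if each of its facet inequalities $\sum_i a_i\lambda_i\le1$ has all coefficients in $\{0,1\}$ or all coefficients at most $1-1/q$.

These are existence results. The codes we construct are very long, and we do not require their generator matrices to be systematic. We do not classify the combinatorial types for $k=3$.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:types} states the main theorem and reduces it to a statement on polytopes close to a simplex, which is proved in Sections~\ref{sec:templates} and~\ref{sec:prices}. Section~\ref{sec:low} treats systems with two or three objects, and Section~\ref{sec:sections} treats coordinate sections. The classical results we use are collected in the appendix.

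\section{System Model and Problem Formulation}\label{sec:model}

This section fixes the notation, which mostly follows~\cite{polytope}. We write $[k]=\{1,\ldots,k\}$. Vectors are columns, inequalities between them are componentwise, $\one$ is the all-one vector, and $|\lambda|$ is the sum of the entries of $\lambda$. The $\nu$-th column of a matrix $G$ is $G^\nu$.

\begin{definition}\label{def:srr}
Let $G\in\F_q^{k\times n}$ have rank $k$ and no zero column. The elements of $[n]$ are called \textbf{servers}. A set $R\subseteq[n]$ is a \textbf{recovery set} for object $i$ if $e_i\in\langle G^\nu\mid\nu\in R\rangle$, and a server $\nu$ is \textbf{systematic} for $i$ if $\{\nu\}$ is such a set. An \textbf{allocation} gives a rate $\lambda_{i,R}\ge0$ to each object $i$ and each recovery set $R$ for $i$. It \textbf{serves} the vector $\lambda\in\R^k$ with $\lambda_i=\sum_R\lambda_{i,R}$, and puts the \textbf{load} $\sum_i\sum_{R\ni\nu}\lambda_{i,R}$ on server $\nu$. The \textbf{service rate region} $\Lambda(G,\mu)$ consists of the vectors served by an allocation whose loads are all at most $\mu$. We let $\Lambda(G)=\Lambda(G,1)$.
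\end{definition}

We have $\Lambda(G,\mu)=\mu\Lambda(G)$, and it suffices to use recovery sets that are minimal under inclusion. By~\cite[Theorems 2.3 and 2.6]{polytope}, $\Lambda(G)$ is a rational down-monotone polytope. It contains $e_1,\ldots,e_k$, so it has dimension $k$ and the origin is a simple vertex; see Appendix~\ref{app} for the terminology.

\begin{notation}
For a nonnegative matrix $A\in\R^{\ell\times k}$ we let $\mP(A)=\{\lambda\in\R^k_{\ge0}\mid A\lambda\le\one\}$. For $m\le k$ we let
$$\Lambda(G)|_m=\{\lambda\in\R^m\mid(\lambda_1,\ldots,\lambda_m,0,\ldots,0)\in\Lambda(G)\}.$$
By down-monotonicity, this section is also the projection of $\Lambda(G)$ on the first $m$ coordinates.
\end{notation}

We want to know which polytopes are equivalent to some $\Lambda(G)$, and which are equal to some $\Lambda(G)|_m$.

\section{The Combinatorial Types of Service Rate Regions}\label{sec:types}

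We start with the main result of the paper.

\begin{theorem}\label{thm:main}
Let $k\ge4$ and let $Q$ be a $k$-dimensional polytope. The following are equivalent.
\begin{enumerate}
\item $Q$ is projectively equivalent to $\Lambda(G)$ for some $k\times n$ matrix $G$ over a finite field.
\item $Q$ has a simple vertex and is projectively equivalent to a rational polytope.
\end{enumerate}
The characteristic of the field can be prescribed. The same holds with ``combinatorially'' in place of ``projectively''.
\end{theorem}

A small perturbation of the facets of a simple polytope does not change its combinatorial type, so every simple polytope has a rational realization. This gives the following consequence.

\begin{corollary}
Every simple polytope of dimension $k\ge4$ is combinatorially equivalent to the service rate region of a system with $k$ objects.
\end{corollary}

For example, some system with four objects has a region with the face lattice of the 120-cell. We deduce Theorem~\ref{thm:main} from the next result, in which the polytope is realized exactly. Its proof is given at the end of Section~\ref{sec:prices}.

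\begin{theorem}\label{thm:local}
For all $k\ge4$ and $\ell\ge1$ there is a rational $\eps>0$ with the following property. Let $A\in\Q^{\ell\times k}$ have all its entries in $[1-\eps,1]$ and an entry equal to 1 in each column. Then $\mP(A)=\Lambda(G,\mu)$ for some rational $\mu>0$ and some $k\times n$ matrix $G$ over a finite field of any prescribed characteristic.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both versions, the first property implies the second by Section~\ref{sec:model}. For the converse, it suffices to show that a rational polytope $Q$ with a simple vertex is projectively equivalent to a region. After a rational affine change of coordinates that moves this vertex to the origin, we have $Q=\{x\in\R^k_{\ge0}\mid Bx\le\one\}$ with $B\in\Q^{\ell\times k}$.

Let $b_i$ be the largest entry of $B^i$. For a small rational $\delta>0$, put $c_i=1-\delta b_i>0$ and $A=\one c^\top+\delta B$. The entries of $A$ are $1+\delta(B_{ji}-b_i)$, so Theorem~\ref{thm:local} applies to $A$ when $\delta$ is small enough. The projective map
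$$x\longmapsto\lambda=\frac{x}{\delta+c^\top x}$$
is a bijection from $\R^k_{\ge0}$ to $\{\lambda\ge0\mid c^\top\lambda<1\}$, and $Bx\le\one$ is equivalent to $A\lambda\le\one$. A point $\lambda\in\mP(A)$ with $c^\top\lambda\ge1$ would satisfy $B\lambda\le0$ and thus span a ray contained in $Q$, which is impossible. Hence $Q$ is mapped onto $\mP(A)=\mu\Lambda(G)$.
\end{proof}

We close this section by observing that the field in Theorem~\ref{thm:main} has to depend on the polytope.

\begin{proposition}
For fixed $q$ and $k$, the regions $\Lambda(G)$ with $G\in\F_q^{k\times n}$ and $n$ arbitrary have finitely many combinatorial types.
\end{proposition}

\begin{proof}
As in~\cite{efficient,parameters}, merge the $n_x\ge0$ columns equal to $x\in\F_q^k$ into one server of capacity $n_x$. The pairs $(\lambda,(n_x)_x)$ such that $\lambda$ can be served with real capacities $n_x$ form a polyhedral cone that depends only on $q$ and $k$. Each $\Lambda(G)$ is a slice of this cone, so its number of facets is bounded.
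\end{proof}

\section{From Hypergraphs to Generator Matrices}\label{sec:templates}

We will first design a system abstractly, by listing the recovery sets that we intend to use. In this section we turn such a design into a matrix, keeping track of all recovery sets with at most three elements.

\begin{definition}
A \textbf{template} $H$ consists of a finite set $\mT$ of \textbf{types}, a positive rational \textbf{capacity} $\kappa(p)$ for each type $p$, and a set of \textbf{edges} $(i,S)$ with $i\in[k]$ and $S\subseteq\mT$. We call $i$ the \textbf{color} of the edge and assume that every color occurs. Allocations and the region $\Lambda(H)$ are defined as in Definition~\ref{def:srr}, with the edges of color $i$ as the recovery sets for $i$, and with load at most $\kappa(p)$ on type $p$.
\end{definition}

\begin{definition}\label{def:linear}
Let $\F$ be a finite field and let $E$ be an $\F$-space with basis $g_0,g_1,\ldots,g_k$. Suppose that $H$ has a distinguished type $z$, that the other types are partitioned into \textbf{blocks}, and that each type $p\ne z$ has an \textbf{offset} $b_p\in E$. Adjoin to $E$ a new basis vector $\xi_\beta$ for each block $\beta$, and put
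$$x_z=g_0,\qquad x_p=\xi_\beta+b_p\quad\text{for }p\in\beta.$$
We say that $H$ is \textbf{linear} over $\F$ if each edge $(i,S)$ is of one of the following two kinds.
\begin{itemize}
\item \textbf{Inner}: $S\subseteq\beta\cup\{z\}$ for some block $\beta$, and $g_i\in\langle x_p\mid p\in S\rangle$.
\item \textbf{Outer}: $S$ consists of three types from three different blocks, at least two of which are singletons. Moreover, if $p\in S$ and $p'\ne p$ is in the block of $p$, then $b_{p'}-b_p$ has a nonzero $g_0$-coordinate.
\end{itemize}
\end{definition}

Note that no linear relation is required of the outer edges, and that there can be any number of them.

\begin{theorem}\label{thm:realize}
Let $k\ge4$ and let $H$ be a linear template over $\F$. There are a $k\times n$ matrix $G$ over a finite extension of $\F$, a rational $\mu>0$, and an assignment of a type to each server, with the following properties.
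\begin{enumerate}
\item[(a)] There are $\kappa(p)/\mu$ servers of type $p$, and all servers of type $z$ have the same column.
\item[(b)] $\Lambda(H)\subseteq\Lambda(G,\mu)$.
\item[(c)] Let $R$ be a recovery set for $i$ with $|R|\le3$, and let $S$ be the set of types occurring in $R$. Then $(i,S)$ is an outer edge or $g_i\in\langle x_p\mid p\in S\rangle$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in a large space first, and reduce the dimension to $k$ at the end.

\smallskip\noindent\emph{Step 1: removing short cycles.}
Consider the bipartite graph that joins each outer edge to the three blocks it meets. By Lemma~\ref{lem:cover}, it has a cover of some finite degree $d$ without cycles of length at most 6. We call the vertices of the cover \emph{lifted blocks} and \emph{lifted edges}. A lift of the outer edge $(i,S)$ is incident with three lifted blocks $\alpha_1,\alpha_2,\alpha_3$. We associate with it the equation
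\begin{equation}\label{eq:edge}
\zeta_{\alpha_1}+\zeta_{\alpha_2}+\zeta_{\alpha_3}=g_i-\sum_{p\in S}b_p
\end{equation}
in unknown vectors $\zeta_\alpha$. These equations need not have a common solution, but they can be solved locally.

\smallskip\noindent\emph{Step 2: local solutions.}
Let $W_0=E\oplus\F^3$. For each set $\Sigma$ of at most three lifted blocks, we construct a set $U_\Sigma\supseteq\Sigma$ of lifted blocks and vectors $\zeta^\Sigma_\alpha\in W_0$, for $\alpha\in U_\Sigma$, such that:
\begin{quote}
$(\dagger)$ if a lifted edge has at least two of its blocks in $U_\Sigma$, then it has all three there, and the vectors $\zeta^\Sigma_\alpha$ satisfy its equation.
\end{quote}

Suppose that $\Sigma$ consists of the three blocks of a lifted edge. Take $U_\Sigma=\Sigma$, give two of the blocks vectors that are independent modulo $E$, and solve~\eqref{eq:edge} for the third. Property $(\dagger)$ holds because there is no cycle of length 4.

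Otherwise, start with $U_\Sigma=\Sigma$ and with vectors that are independent modulo $E$. View $\Sigma$ as a forest of at most three one-vertex trees in the cover. As long as some lifted edge outside the forest has two blocks in different trees, add it to the forest together with its third block, and define the vector of that block by~\eqref{eq:edge}. Each addition merges two trees, so there are at most two additions, and two blocks of the same tree are always at distance at most 4. Consequently, no lifted edge outside the forest has two blocks in the same tree. Nor does it meet three trees, by our assumption on $\Sigma$. Therefore the third block is new at each addition, and $(\dagger)$ holds when the process stops.

\smallskip\noindent\emph{Step 3: the servers.}
Let $W=\bigoplus_\Sigma W_0$, with $E$ embedded diagonally. For a lifted block $\alpha$, let $X_\alpha\subseteq W$ be the affine space of vectors whose $\Sigma$-component equals $\zeta^\Sigma_\alpha$ for all $\Sigma$ with $\alpha\in U_\Sigma$. For every type $p\ne z$, every lift $\alpha$ of its block, and every $\zeta\in X_\alpha$, create a node of type $p$ that stores $\zeta+b_p$ and has capacity $\kappa(p)/(d\,|X_\alpha|)$. Create also one node of type $z$ that stores $g_0$ and has capacity $\kappa(z)$. No node stores zero, as the component $\Sigma=\{\alpha\}$ shows.

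For each edge $(i,S)$ we describe a random set of nodes whose span contains $g_i$. It has one node of each type $p\in S$, chosen with probability proportional to its capacity.

For an inner edge, pick a uniform lift $\alpha$ of its block and a uniform $\zeta\in X_\alpha$. Take the nodes $\zeta+b_p$ for $p\in S\setminus\{z\}$, and the node $g_0$ if $z\in S$.

For an outer edge, pick a uniform lift and a uniform solution of~\eqref{eq:edge} in $X_{\alpha_1}\times X_{\alpha_2}\times X_{\alpha_3}$. The three corresponding nodes sum to $g_i$. By $(\dagger)$, in each component either the three unknowns are prescribed and satisfy the equation, or at least two of them are free. Thus the affine space of solutions projects onto each $X_{\alpha_j}$, and each $\zeta_{\alpha_j}$ is uniform.

Spreading the rate of each edge according to these distributions, we see that the nodes can serve every point of $\Lambda(H)$. Now choose a rational $\mu>0$ of which all node capacities are integer multiples, and replace each node by the corresponding number of servers of capacity $\mu$.

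\smallskip\noindent\emph{Step 4: small recovery sets.}
Suppose that $g_i$ is a linear combination of the vectors of a set $R$ of at most three servers. Let $\Sigma$ be the set of their lifted blocks, and look at the $\Sigma$-component of this relation.

If $\Sigma$ is not the set of blocks of a lifted edge, then reducing modulo $E$ shows that the coefficients sum to zero on each lifted block. The same coefficients then express $g_i$ in terms of the vectors $x_p$, $p\in S$.

If $\Sigma$ is the set of blocks of a lift of the outer edge $(j,S')$, then $R$ has one server in each of these blocks, and reducing modulo $E$ shows that the three coefficients are equal. Since two of the blocks are singletons, $S$ is obtained from $S'$ by replacing a type $p$ with a type $p'$ of the same block. By~\eqref{eq:edge}, $g_i$ is a multiple of $g_j+b_{p'}-b_p$. The $g_0$-coordinate forces $p'=p$, and so $(i,S)=(j,S')$.

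\smallskip\noindent\emph{Step 5: truncation.}
Extend the scalars to a large finite extension $\mathbb K$ of $\F$. There is a linear map $W\otimes\mathbb K\to\mathbb K^k$ that is injective on the span of any $k$ vectors taken among the stored vectors and $g_1,\ldots,g_k$. Indeed, this only requires finitely many nonzero polynomials in the entries of the map not to vanish. After a change of basis, the map sends $g_i$ to $e_i$ for $i\in[k]$. Let $G$ have the images of the stored vectors as its columns. It has no zero column, it has rank $k$ because every color occurs, and (a) and (b) hold by Step~3. Since $k\ge4$, a relation between $e_i$ and at most three columns already holds before applying the map. Hence (c) follows from Step~4.
\end{proof}

\section{Polytopes Close to the Simplex}\label{sec:prices}

In this section we construct a template for $\mP(A)$. To bound the region from above we give each type a \emph{price} $w(p)\in\Q^\ell$, with one component for each row of $A$. This is the usual dual certificate for fractional matchings; cf.~\cite{matching,mds} and the Total Capacity Bound~\cite[Lemma 5.1]{polytope}. The difficulty is to keep the prices so high that the recovery sets with four or more elements, which we do not control, are too expensive to matter. We write $w(S)=\sum_{p\in S}w(p)$.

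\begin{proposition}\label{prop:template}
For all $k\ge4$ and $\ell\ge1$ there is a rational $\eps>0$ such that the following holds. Let $A$ be as in Theorem~\ref{thm:local} and let $\F$ be a finite field with at least $2k$ elements. There are a linear template $H$ over $\F$ and prices $w:\mT\to\Q^\ell$ such that:
\begin{enumerate}
\item[(P1)] $\mP(A)\subseteq\Lambda(H)$;
\item[(P2)] $\sum_p\kappa(p)w(p)=\one$;
\item[(P3)] $w(z)=0.2\cdot\one$, and $w(p)\ge0.29\cdot\one$ for all $p\ne z$;
\item[(P4)] $w(S)\ge A^i$ for every edge $(i,S)$;
\item[(P5)] $w(S)\ge A^i$ whenever $i\in[k]$, $|S|\le3$, and $g_i\in\langle x_p\mid p\in S\rangle$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V$ be the set of nonzero vertices of $\mP(A)$, so that $|V|\le N:=\binom{k+\ell}{k}$. Fix a positive integer $\rho$ with $N\ell\,2^{-\rho}\le0.01$. Norms are maximum norms, and the constants in $O(\cdot)$ depend only on $k$ and $\ell$. We take $\eps\le\min\{0.01,1/(3k)\}$ small enough in terms of these constants.

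For $v\in V$, let $i(v)\ne j(v)$ be the positions of the largest and the second largest entry of $v$. Some row of $A$ is tight at $v$, so $|v|\ge1$ and $v_{i(v)}\ge1/k$. We also have $|v|\le2$. Using a row of $A$ with a 1 in position $i(v)$ we get $|v|-1\le\eps\sum_{l\ne i(v)}v_l$. Therefore, with $\eta=6\eps$ and $\eta_v=3(|v|-1)$,
\begin{equation}\label{eq:eta}
0\le\eta_v\le\min\{\eta,\,v_{j(v)}\}.
\end{equation}
Moreover, the slack vector $s_v=\one-Av$ satisfies $0\le s_v\le\eps\one$.

We build $H$ in four steps. At the same time we build one allocation for each $v\in V$, which we call \emph{scenario} $v$ and which will eventually serve $v$. The \emph{spare capacity} of a type in a scenario is its capacity minus its current load. Every edge $(i,S)$ created in Steps 1--3 satisfies $w(S)=A^i$.

\smallskip\noindent\emph{Step 1: edges of size two.}
Create a type $z$ of capacity $2k\eta$. For $j\in[k]$ and $i\in[k]\setminus\{j\}$, create types $h_j,h_j',y_{ji},y_{ji}'$ of capacity $\eta$. Their prices are
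$$w(z)=\tfrac15\one,\qquad w(h_j)=w(h_j')=\tfrac12A^j,\qquad w(y_{ji})=w(y_{ji}')=A^i-\tfrac12A^j-\tfrac15\one,$$
and the edges are
$$(j,\{h_j,h_j'\}),\qquad(i,\{z,h_j,y_{ji}\}),\qquad(i,\{z,h_j',y_{ji}'\}).$$
In scenario $v$, give rate $\eta$ to the two-element edge of color $i(v)$ and rate $\eta_v$ to the one of color $j(v)$. Then use all the spare capacity of $h_j$ and $h_j'$, for every $j\ne i(v)$, on the three-element edges of color $i(v)$. By~\eqref{eq:eta}, no capacity is exceeded. The types $h_j,h_j'$ are now saturated in every scenario and will occur in no further edge. All later edges have three elements.

\smallskip\noindent\emph{Step 2: moving the spare capacity to prices near $1/3$.}
Perform the following round $\rho$ times. For each $v\in V$ and each type $p$ that has spare capacity $r>0$ in scenario $v$ at the start of the round, create two new types $p',p''$ of capacity $r$ and price $\frac12(A^{i(v)}-w(p))$. Create the edge $(i(v),\{p,p',p''\})$ and give it rate $r$ in scenario $v$.

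After a round, only the types created in that round have spare capacity in any scenario. In particular, the case $p=z$ occurs only in the first round, and we call the two new types $u_v,u_v'$ in this case.

The prices of $y_{ji},y_{ji}'$ have entries in $[0.29,0.4]$. If $w(p)$ has entries in $[0.2,0.4]$, then $w(p')$ has entries in $[0.29,0.4]$. Furthermore,
$$\|w(p')-\tfrac13\one\|\le\tfrac12\|w(p)-\tfrac13\one\|+\tfrac\eps2.$$
Hence, after $\rho$ rounds, every type $p$ with spare capacity in some scenario satisfies
\begin{equation}\label{eq:third}
\|w(p)-\tfrac13\one\|\le2^{-\rho}+\eps.
\end{equation}
A round multiplies the total capacity by at most $2N+1$, so the total capacity is still $O(\eps)$.

\smallskip\noindent\emph{Step 3: equalizing the scenarios.}
Let $\tau_v$ be $v$ minus the vector currently served in scenario $v$, and let $\theta=\min_v|\tau_v|$. All the $|\tau_v|$ are $1+O(\eps)$. For each $v$ with $|\tau_v|>\theta$, create three types of capacity $|\tau_v|-\theta$ and price $\frac13A^{i(v)}$. Join them by an edge of color $i(v)$ and saturate them in scenario $v$. After updating $\tau_v$, we have $|\tau_v|=\theta$ for all $v$. We also have $\tau_v\ge0$, since scenario $v$ has so far served $O(\eps)$ in color $i(v)$, exactly $\eta_v$ in color $j(v)$, and nothing else.

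The total rate in scenario $v$ is $|v|-\theta$, of which $\eta+\eta_v$ is on two-element edges. The sum of its loads is thus
$$3(|v|-\theta)-\eta-\eta_v=3-3\theta-\eta,$$
which does not depend on $v$. So all scenarios have the same total spare capacity $r=O(\eps)$. Create one more type, of price $\frac13\one$ and capacity $\theta-r$. The total spare capacity is now $\theta$ in each scenario, and~\eqref{eq:third} still holds.

\smallskip\noindent\emph{Step 4: serving the remaining demand.}
Let $\pi=\sum_p\kappa(p)w(p)$, summed over the types created so far, and let $c=(\one-\pi)/(2\theta)$. Both $\pi$ and $c$ equal $\frac13\one+O(\eps)$. Choose a positive integer $M$ such that all spare capacities and all entries of the vectors $\tau_v$ are integer multiples of $\theta/M$. For each $v$, cut the spare capacity into $M$ pieces of size $\theta/M$, belonging to types $p_{v,1},\ldots,p_{v,M}$. In the same way, cut $\tau_v$ into $M$ pieces, of colors $i_{v,1},\ldots,i_{v,M}$. Define
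$$d_{v,t}=A^{i_{v,t}}+s_v/\theta-w(p_{v,t})-2c\qquad\text{for }t\in[M].$$
By~\eqref{eq:third}, we have $\|d_{v,t}\|\le2^{-\rho}+O(\eps)$. Since $w(S)=A^i$ for all the edges used so far,
$$\pi=A(v-\tau_v)+\frac\theta M\sum_tw(p_{v,t}).$$
It follows that
$$\frac\theta M\sum_td_{v,t}=A\tau_v+s_v-\bigl(\pi-A(v-\tau_v)\bigr)-(\one-\pi)=0.$$
By Theorem~\ref{thm:steinitz}, we can reorder the pairs $(p_{v,t},i_{v,t})$ so that the partial sums $D_{v,t}=d_{v,1}+\cdots+d_{v,t}$ have norm at most $\ell\,2^{-\rho}+O(\eps)$. As $D_{v,M}=0$, we may read $t$ modulo $M$, and $D_{v,t}-D_{v,t-1}=d_{v,t}$ for all $t$.

For each $\mathbf t=(t_v)_{v}\in(\Z/M\Z)^V$, create two types $p^+_{\mathbf t}$ and $p^-_{\mathbf t}$ of capacity $\theta/M^{|V|}$, with prices
$$w(p^\pm_{\mathbf t})=c\pm\sum_{v\in V}D_{v,t_v}.$$
These prices are within $0.01+O(\eps)$ of $\frac13\one$, which completes the proof of (P3). They contribute $2\theta c=\one-\pi$ to the sum in (P2), which proves (P2).

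For each $v$ and $\mathbf t$, let $\mathbf t'$ be obtained from $\mathbf t$ by decreasing $t_v$ by one. Create the edge
$$\bigl(i_{v,t_v},\,\{p^+_{\mathbf t},\,p^-_{\mathbf t'},\,p_{v,t_v}\}\bigr)$$
and give it rate $\theta/M^{|V|}$ in scenario $v$. Its price is
$$2c+d_{v,t_v}+w(p_{v,t_v})=A^{i_{v,t_v}}+s_v/\theta\ge A^{i_{v,t_v}},$$
so (P4) holds. In scenario $v$ each new type is used exactly once, and each value of $t_v$ receives total rate $\theta/M$. Therefore the scenario saturates every type and serves $v$. By convexity, we obtain (P1).

\smallskip\noindent\emph{Step 5: the linear structure.}
Choose $\gamma\in\F\setminus\{0,1\}$. For each $j$, choose $2(k-1)$ distinct nonzero elements $a_{ji},a_{ji}'\in\F$, where $i\ne j$. The types $h_j,h_j',y_{ji},y_{ji}'$, for $i\ne j$, form a block $\beta_j$, with respective offsets
$$0,\qquad g_j,\qquad g_i+a_{ji}g_0,\qquad g_j+\gamma g_i+a_{ji}'g_0.$$
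Each pair $\{u_v,u_v'\}$ is a block, with offsets $0$ and $g_{i(v)}+g_0$. Every other type except $z$ is a singleton block with offset 0. The edges of Step 1 and the edges $(i(v),\{z,u_v,u_v'\})$ are inner. All the others are outer, since they contain two singleton blocks and avoid $z$, $h_j$, and $h_j'$. So $H$ is linear.

It remains to prove (P5). As prices are positive, we may assume that $S$ is minimal with $g_i\in\langle x_p\mid p\in S\rangle$. Then $S$ meets some block, and it has at least two elements in every block that it meets. Hence $S\subseteq\beta\cup\{z\}$ for a single block $\beta$. If $\beta=\{u_v,u_v'\}$, then $i=i(v)$ and $S=\{z,u_v,u_v'\}$, so (P4) applies. Let now $\beta=\beta_j$.

Consider the linear form with $\xi_{\beta}\mapsto-1$, $g_0\mapsto0$, $g_j\mapsto1-\gamma$, and $g_l\mapsto1$ for $l\in[k]\setminus\{j\}$. It vanishes on the vectors $x_p$ of the types $z,y_{jl},y_{jl}'$, but not on $g_i$. Thus $S$ contains $h_j$ or $h_j'$. If $|S\cap\beta|=3$, it follows that $w(S)\ge(0.49+2\cdot0.29)\one\ge A^i$.

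If $|S\cap\beta|=2$, then modulo $g_0$ the vector $g_i$ is a multiple of the difference of the two offsets. For the pairs $\{h_j,y_{jl}'\}$ and $\{h_j',y_{jl}\}$ this difference is $g_j+\gamma g_l$ and $g_l-g_j$, so these pairs do not occur. For $\{h_j,h_j'\}$ we get $i=j$. For $\{h_j,y_{jl}\}$ and $\{h_j',y_{jl}'\}$ we get $i=l$, and also $z\in S$ because $a_{jl},a_{jl}'\ne0$. In each of these cases $S$ contains an edge of color $i$, and (P4) applies.
\end{proof}

We can now combine the two constructions.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $\F$ of the prescribed characteristic, $H$ and $w$ as in Proposition~\ref{prop:template}, and $G$ and $\mu$ as in Theorem~\ref{thm:realize}. By (P1) and (b), we have $\mP(A)\subseteq\Lambda(G,\mu)$.

Give each server the price of its type, and let $R$ be a minimal recovery set for $i$. If $|R|\le3$, then $w(R)\ge A^i$ by (c), (P4), and (P5). If $|R|\ge4$, then $R$ has at most one server of type $z$, by (a) and minimality. Hence (P3) gives
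$$w(R)\ge(0.2+3\cdot0.29)\one\ge\one\ge A^i.$$
For $\lambda\in\Lambda(G,\mu)$ and an allocation serving it on minimal recovery sets, we conclude that
$$A\lambda=\sum_{i,R}\lambda_{i,R}A^i\le\sum_{i,R}\lambda_{i,R}\,w(R)\le\mu\sum_{\nu=1}^nw(\nu)=\sum_p\kappa(p)w(p)=\one.$$
Thus $\Lambda(G,\mu)\subseteq\mP(A)$.
\end{proof}

\section{Systems with Two or Three Objects}\label{sec:low}

This section shows that Theorem~\ref{thm:main} fails in dimensions 2 and 3, even in its combinatorial version.

\begin{theorem}\label{thm:low}
The following hold.
\begin{enumerate}
\item If $k=2$, then $\Lambda(G)$ has at most seven edges.
\item There is a rational 3-dimensional polytope with a simple vertex that is not combinatorially equivalent to any $\Lambda(G)$.
\end{enumerate}
\end{theorem}

The regions of two-object systems made of replicas and MDS parities were computed in~\cite[Section VI]{allerton}, and they include heptagons. The first part says that no other matrix has more edges. Both parts rest on the next lemma.

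\begin{notation}
Let $\varphi_t(\lambda)=\lambda_1+\cdots+\lambda_{k-1}+t\lambda_k$. A point of $\Lambda(G)$ is \textbf{sharp} if it is the unique maximizer of $\varphi_t$ on $\Lambda(G)$ for some $0<t<1$.
\end{notation}

\begin{lemma}\label{lem:sharp}
If $k\in\{2,3\}$, then $\Lambda(G)$ has at most $k$ sharp points.
\end{lemma}

\begin{proof}
Let $\lambda$ be the unique maximizer of $\varphi_t$, with $0<t<1$. A set is \emph{used} for $i$ if it has positive rate for $i$. Every allocation that serves $\lambda$ with loads at most 1 has the following property.
\begin{quote}
$(*)$ A set used for $i$ is not a recovery set for any $j<k$ with $j\ne i$.
\end{quote}
Otherwise, moving its rate to $j$ would give another point at which $\varphi_t$ is at least as large. For $k=3$, this implies that no set of rank 3 is used. Fix an allocation on minimal recovery sets. All used sets then have at most two elements.

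\smallskip\noindent\emph{Case 1: only singletons are used for object $k$.}
By $(*)$, this is always the case if $k=2$. Merge the $s\ge0$ systematic servers for $k$ into one vertex, and view the minimal recovery sets of size at most two for the other objects as the loops and edges of a graph. Let $f(b)$ be the largest size of a fractional matching when the merged vertex has capacity $b$ and the others have capacity 1. By duality and Theorem~\ref{thm:half}, $f$ is the minimum of finitely many affine functions with slopes in $\{0,\frac12,1\}$. So there are $0\le x_1\le x_2\le s$ such that $f(s-x)$ has slopes $0$, $-\frac12$, and $-1$ on $[0,x_1]$, $[x_1,x_2]$, and $[x_2,s]$, respectively.

For each $x\in[0,s]$, the region has a point with last coordinate $x$ at which $\varphi_t$ equals $f(s-x)+tx$. Moreover, $\varphi_t(\lambda)\le f(s-\lambda_k)+t\lambda_k$. Hence $\lambda_k$ is the unique maximizer of $f(s-x)+tx$ on $[0,s]$, which forces $\lambda_k\in\{x_1,x_2\}$. Different sharp points have different last coordinates, so at most two sharp points fall under this case.

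\smallskip\noindent\emph{Case 2: $k=3$ and a pair $\{\nu,\nu'\}$ is used for object 3.}
We show that $\lambda$ lies on the face where $\varphi_1$ is maximal. It is then the unique minimizer of $\lambda_3$ on that face, so at most one sharp point falls under this case. Let $L=\langle G^\nu,G^{\nu'}\rangle$. This plane contains $e_3$ and, by $(*)$, neither $e_1$ nor $e_2$.

We claim that no used pair $\{\sigma,\nu''\}$ contains a systematic server $\sigma$. By minimality and $(*)$, such a $\sigma$ would be systematic for 3 and the pair would be used for some $i\in\{1,2\}$. Then $G^{\nu''}\notin L$. We could move a small rate from the two pairs to the set $\{\sigma\}$ for object 3 and the set $\{\nu,\nu',\nu''\}$ for object $i$. This changes neither $\lambda$ nor the loads, and contradicts $(*)$.

Suppose that all servers are saturated, and let $n_0$ of them be systematic. By the claim, $|\lambda|=n_0+(n-n_0)/2$. This is the largest possible value, because every recovery set contains a systematic server or two other servers.

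Suppose instead that a server $\omega$ is not saturated. It is not systematic, by maximality of $\lambda$. Let $Z$ be the set of servers whose columns are proportional to $G^\omega$. The span of every used pair contains $G^\omega$, since otherwise we could add $\omega$ to the pair for a small part of its rate, against $(*)$. Every used pair also meets $Z$, since otherwise we could pair each of its two servers with $\omega$ instead and increase $\varphi_t$. Finally, every unsaturated server $\omega'$ belongs to $Z$. Indeed, both $G^\omega$ and $G^{\omega'}$ lie in $L$, and if they spanned $L$ we could increase $\lambda_3$. So each used set has exactly one server outside $Z$, and all servers outside $Z$ are saturated. This gives $|\lambda|=n-|Z|$, which is again the largest possible value, as no recovery set is contained in $Z$.
\end{proof}

For three objects, the lemma restricts the graph of the region.

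\begin{proposition}\label{prop:thin}
Let $k=3$, and suppose that all facets of $\Lambda(G)$ that avoid the origin are triangles. Then some vertex is joined to each of the three coordinate planes by a path of at most eight edges that avoids the origin.
\end{proposition}

\begin{proof}
For $t\in[0,1]$, let $F(t)$ be the face on which $\varphi_t$ is maximal. It avoids the origin, so it is a vertex, an edge, or a triangle. There are $0=t_0<\cdots<t_r=1$ such that $F(t)$ is a fixed face $F_j$ for $t_{j-1}<t<t_j$, and such that $\lambda_3$ is constant on $F_j$ and strictly increasing in $j$. For $j<r$, the faces $F_j$ and $F_{j+1}$ are disjoint faces of $F(t_j)$, so one of them is a single point, which is sharp. Lemma~\ref{lem:sharp} gives $r\le7$.

The faces $F(t_0),\ldots,F(t_r)$ have complete graphs, and consecutive ones share a vertex. By down-monotonicity, $F(0)$ has a vertex with $\lambda_3=0$. Thus every vertex of $F(1)$ is joined to the plane $\lambda_3=0$ by a path of at most $r+1\le8$ edges inside these faces. As $\varphi_1$ is symmetric, the same holds for the other two planes.
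\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $k=2$. If $r$ edges have an outer normal $(1,t)$ with $0<t<1$, then there are $r+1$ sharp points, so $r\le1$. The same holds for the normals $(t,1)$. Any other edge lies on an axis or has normal $(1,0)$, $(1,1)$, or $(0,1)$. This proves the first part.

For the second part, consider the triangulated cylinder with vertices $(a,b)$, where $a\in\Z/51\Z$ and $0\le b\le8$. Here $(a,b)$ is joined to $(a+1,b)$ and, if $b<8$, to $(a,b+1)$ and $(a+1,b+1)$. Add an apex joined to all the vertices $(a,8)$. The result is a triangulated disc whose boundary has no chord, so it is 3-connected. Add a last vertex $o$ joined to $(0,0)$, $(17,0)$, and $(34,0)$. The graph is still planar and 3-connected, and by Theorem~\ref{thm:3poly} it is the graph of a rational polytope $Q$. The only simple vertex of $Q$ is $o$, and all facets avoiding $o$ are triangles.

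A combinatorial equivalence between $Q$ and some $\Lambda(G)$ would send $o$ to the origin. By Proposition~\ref{prop:thin}, there would be three vertices with $b=0$, one in each of the arcs $[0,17]$, $[17,34]$, and $[34,51]$, joined pairwise by paths of length at most 16 that avoid $o$. These paths are too short to visit the apex, so each of their edges changes $a$ by at most one. The three vertices are therefore at pairwise cyclic distance at most 16. The largest of the three gaps between them is at least 17, so the arc complementary to this gap has length at most 16 and contains all three vertices. But an arc that meets $[0,17]$, $[17,34]$, and $[34,51]$ has length at least 17, a contradiction.
\end{proof}

\section{Coordinate Sections and the Field Size}\label{sec:sections}

In this section the field is fixed and the servers have capacity 1, but the system may store additional objects. In this setting we can describe the possible regions exactly.

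\begin{theorem}\label{thm:section}
Let $P\subseteq\R^m$ be an $m$-dimensional down-monotone polytope, written as $P=\mP(A)$ without redundant rows. Then $P=\Lambda(G)|_m$ for some matrix $G$ over $\F_q$ if and only if every row of $A$ belongs to
$$\{0,1\}^m\ \cup\ \bigl(\Q\cap[0,1-1/q]\bigr)^m.$$
\end{theorem}

For the proof it is convenient to allow dependent objects. A \textbf{configuration} is an $\F_q$-space together with a finite spanning list of vectors, the servers, and arbitrary \textbf{targets} $g_1,\ldots,g_m$ in it. Its region in $\R^m$ is defined as in Definition~\ref{def:srr}, with $\mu=1$ and with $g_i$ in place of $e_i$. A zero target is recovered by the empty set, so the region may be unbounded.

\begin{lemma}\label{lem:halfspace}
Let $a\in(\Q\cap[0,1-1/q])^m$ be nonzero. There is a configuration over $\F_q$ with region $\{\lambda\ge0\mid a^\top\lambda\le1\}$, in which $g_i=0$ if and only if $a_i=0$.
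\end{lemma}

\begin{proof}
Write $a_i=(1-1/q)(1-b_i)$ with $b_i\in\Q\cap[0,1]$. For integers $0\le u\le v$ with $v\ge1$ we have $u/v=\prod_{M=u+1}^v(1-1/M)$. Hence there are disjoint finite sets $J_1,\ldots,J_m$ and integers $M_j\ge1$ with
$$b_i=\prod_{j\in J_i}(1-1/M_j).$$
Let $J$ be the union of the $J_i$ and let $\Omega=\prod_{j\in J}([M_j]\times\F_q)$. Consider the functions $f:\Omega\to\F_q$ of the form
$$f\bigl((r_j,t_j)_{j\in J}\bigr)=c+\sum_{j\in J}\bigl(u_{j,r_j}t_j+c_{j,r_j}\bigr),\qquad c,\ u_{j,r},\ c_{j,r}\in\F_q.$$
The coefficients $u_{j,r}$ are determined by $f$. Let $D$ be the space of such functions with $\sum_ru_{j,r}=0$ for all $j$. Let $Y_i$ be the coset of $D$ on which $\sum_ru_{j,r}$ equals 1 for $j\in J_i$ and 0 for $j\notin J_i$.

Our configuration lives in $\F_q^\Omega/D$. Its servers are the classes of the standard basis vectors, indexed by $\Omega$, and its targets are $g_i=Y_i$. Thus $g_i=0$ exactly when $J_i=\emptyset$, that is, when $a_i=0$. The recovery sets for $i$ are the sets that contain the support of some $f\in Y_i$.

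Let $f\in Y_i$. For each $j\in J_i$ some $u_{j,r}$ is nonzero. So for a fraction at least $1-b_i$ of the tuples $(r_j)_j$, the function $f$ is a nonconstant affine function of $(t_j)_j$. Its support therefore has at least $a_i|\Omega|$ elements. Summing the loads of all the servers, we see that the region satisfies $a^\top\lambda\le1$.

Conversely, choose $r_j^*\in[M_j]$ and $c_j^*\in\F_q$ uniformly and independently for $j\in J_i$, and let
$$f\bigl((r_j,t_j)_{j\in J}\bigr)=\sum_{j\in J_i,\ r_j=r_j^*}(t_j+c_j^*).$$
This random function lies in $Y_i$, and at each point of $\Omega$ it is nonzero with probability $(1-b_i)(1-1/q)=a_i$. Distributing the rate $\lambda_i$ over its possible supports, for every $i$, puts the load $a^\top\lambda$ on each server.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:section}]
Suppose that $P=\Lambda(G)|_m$. The recovery sets for $i$ are the sets that contain the support of a solution of $Gx=e_i$, so it suffices to allocate rates to these supports. Let $K$ be the set of coordinates on which $\ker G$ vanishes. All solutions of $Gx=e_i$ agree on $K$. Hence the constraint at a server of $K$ depends only on $\lambda$, and it reads $a^\top\lambda\le1$ with $a\in\{0,1\}^m$.

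Let $P'\subseteq\R^m$ be the region obtained by imposing only the constraints at the servers outside $K$. It is a rational down-monotone polyhedron. We now use the averaging argument behind the Plotkin bound. A uniform solution of $Gx=e_i$ is nonzero at each coordinate outside $K$ with probability $1-1/q$, so $\frac q{q-1}e_i\in P'$ for all $i\in[m]$. Thus $P'=\mP(A')$ for a rational matrix $A'$ with entries in $[0,1-1/q]$. The rows of $A'$ and the constraints from $K$ together describe $P$, so they include all the rows of $A$.

For the converse, we first realize each row $a$ of $A$ by a configuration. If $a\in\{0,1\}^m$, take the space $\F_q$, one server storing 1, and $g_i=a_i$. Otherwise, use Lemma~\ref{lem:halfspace}. We also apply the lemma to the inequalities $\delta\lambda_i\le1$, for $i\in[m]$, where $\delta>0$ is rational and so small that they hold on $P$.

Form the direct sum of all these configurations, letting the $i$-th target be the tuple of the $i$-th targets. This is the standard conjunction of secret sharing schemes~\cite{secret}. A set recovers this target if and only if its part in each summand recovers the corresponding target. An allocation for the sum thus restricts to each summand. Conversely, allocations serving $\lambda$ in the summands can be combined by taking, for each $i$, the product of the corresponding distributions on recovery sets. So the region of the sum is the intersection of the regions, which is $P$.

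The summands for the inequalities $\delta\lambda_i\le1$ make the $m$ targets linearly independent. Complete them to a basis, and let $G$ list the nonzero servers in this basis. Then $\Lambda(G)|_m=P$.
\end{proof}

We record two special cases. The second concerns the parameter $\lambda_1^*(G)=\max\{x\mid xe_1\in\Lambda(G)\}$ studied in~\cite{polytope,designs}.

\begin{corollary}
The following hold.
\begin{enumerate}
\item Every rational down-monotone polytope in $\R^m$ that contains $2e_1,\ldots,2e_m$ equals $\Lambda(G)|_m$ for a binary matrix $G$.
\item The values of $\lambda_1^*(G)$, as $G$ ranges over the matrices over $\F_q$, are exactly 1 and the rational numbers that are at least $q/(q-1)$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:section}, a section that occurs over $\F_q$ occurs over every larger field, whatever its characteristic. We end with an example showing how the size matters.

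\begin{example}
For an integer $r\ge2$, consider the pentagon given by $0\le\lambda_1,\lambda_2\le1$ and $\lambda_1+\lambda_2\le1+1/r$. It is a section of a region over $\F_q$ if and only if $q\ge r+1$. The triangle with vertices $(0,0)$, $(1,0)$, and $(0,2)$ has the facet $\lambda_1+\frac12\lambda_2\le1$, and therefore it is not a section of a region over any finite field.
\end{example}

\appendix

\section{Polytopes and Graphs}\label{app}

This appendix lists the standard notions and results used above; a general reference is~\cite{ziegler}. A polytope is \textbf{rational} if its vertices have rational coordinates. A vertex of a $k$-dimensional polytope is \textbf{simple} if it lies on exactly $k$ facets, and a polytope is \textbf{simple} if all its vertices are. Two polytopes are \textbf{combinatorially equivalent} if their face lattices are isomorphic. They are \textbf{projectively equivalent} if an invertible projective map, defined on all of the first, sends it onto the second. The latter notion implies the former.

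A polyhedron $P\subseteq\R^m_{\ge0}$ is \textbf{down-monotone} if $0\le y\le x$ and $x\in P$ imply $y\in P$. If it has dimension $m$, then it equals $\mP(A)$ for a nonnegative matrix $A$. The rows of an irredundant such matrix correspond to the facets outside the coordinate hyperplanes, and they occur in every description of this form.

\begin{theorem}[Steinitz; see {\cite[Lecture 4]{ziegler}}]\label{thm:3poly}
Every simple, planar, 3-connected graph is the graph of a rational 3-dimensional polytope, whose facets correspond to the faces of a plane drawing.
\end{theorem}

\begin{theorem}[Steinitz lemma, with the constant of~\cite{gs}]\label{thm:steinitz}
Fix a norm on $\R^\ell$. A finite list of vectors of norm at most $\delta$ that sum to zero can be ordered so that all partial sums have norm at most $\ell\delta$.
\end{theorem}

\begin{theorem}[see~\cite{nt}]\label{thm:half}
A finite graph with nonnegative vertex weights has a fractional vertex cover of minimum weight with values in $\{0,\frac12,1\}$. Loops are allowed, a loop requiring value at least 1 at its vertex.
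\end{theorem}

A \textbf{cover} of degree $d$ of a graph replaces each vertex by $d$ vertices, its \textbf{lifts}, and each edge by a perfect matching between the lifts of its ends. The following fact is well known.

\begin{lemma}\label{lem:cover}
Every finite graph has a cover of finite degree without cycles of length at most 6.
\end{lemma}

\begin{proof}
Orient the edges and consider the free group on them. Free groups are residually finite, so there is a finite quotient $\Gamma$ in which no nonempty reduced word of length at most 6 is trivial. Take $(u,\gamma)$, for $\gamma\in\Gamma$, as the lifts of a vertex $u$. For an edge $e$ from $u$ to $u'$, join $(u,\gamma)$ to $(u',\gamma e)$. A cycle of the cover spells a reduced word of the same length that is trivial in $\Gamma$.
\end{proof}

\end{document}
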